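\documentclass[10pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=3cm]{geometry}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newcommand{\bE}{\mathbb E}\newcommand{\bP}{\mathbb P}\newcommand{\bQ}{\mathbb Q}
\newcommand{\bR}{\mathbb R}\newcommand{\bL}{\mathbb L}
\newcommand{\cR}{\mathcal R}\newcommand{\cP}{\mathcal P}\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}\newcommand{\eps}{\varepsilon}\newcommand{\one}{\mathbf 1}
\newcommand{\Hbar}{\overline H}\newcommand{\Hmin}{H_{\min}}
\newcommand{\UC}{\mathrm{UC}_b}\newcommand{\LUC}{\mathrm{LUC}_b}
\DeclareMathOperator{\Lip}{Lip}\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
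\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\title[An Iterated Logarithm Threshold for HJB Equations]{An Iterated Logarithm Threshold for Stationary Hamilton--Jacobi--Bellman Equations with Lipschitz Costs in Infinite Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine which bounds on the lifted smoothing rate $\kappa(t)$ of an Ornstein--Uhlenbeck semigroup guarantee a regular mild solution of the stationary Hamilton--Jacobi--Bellman (HJB) equation, for bounded controls, bounded costs, and a Lipschitz, liftable state cost. Bolli and Fuchs assume $\kappa(t)=O(t^{-\gamma})$ with $\gamma<1$. We prove that, for every discount, there is a unique liftable, uniformly continuous solution with uniformly continuous directional gradient whenever $\int_0^1\exp(-ct^2\kappa(t)^2)\dd t/t=\infty$ for all $c>0$. This covers $\gamma=1$ and every rate $o(t^{-1}\sqrt{\log\log(1/t)})$. Conversely, each nonincreasing function that fails this test bounds the rates of two systems with smooth state costs. The first has no mild solution at any discount. The second has a solution with uniformly continuous gradient at large discounts, but none at small ones.
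\end{abstract}
\maketitle

\section{Introduction}

This paper concerns the amount of smoothing needed to solve the stationary HJB equation
\begin{equation}\label{eq:hjb}
\lambda v=\mathcal Av+\ell_0+\Hmin(\nabla^Bv),\qquad\lambda>0.
\end{equation}
Here $\mathcal A$ generates an Ornstein--Uhlenbeck (OU) semigroup $P_t$, and $\nabla^B$ is the gradient along a possibly unbounded control operator $B$. We do not impose the structure condition, i.e., the control may act in directions in which the noise does not.

Such equations are usually solved through partial smoothing, a method developed by Gozzi and Masiero \cite{GM17,GM23,GM25}; see also \cite{BdF}. In its lifted form it provides an estimate $\|\nabla^BP_t\phi\|_\infty\le\kappa(t)\|\phi\|_\infty$ for a class of functions called liftable. Assuming $\kappa(t)=O(t^{-\gamma})$ with $\gamma<1$, Bolli and Gozzi \cite{BG} solved \eqref{eq:hjb} for large $\lambda$. Bolli and Fuchs \cite{BF} then solved it for all $\lambda>0$ and all bounded, uniformly continuous, liftable costs. Like the general mild theory \cite{FGS,FG}, these works use a fixed point argument in which $\kappa$ is integrated near $0$.

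Less is known for non-integrable rates. Masiero \cite{Ma} allows them for Lipschitz data on a finite horizon, but under the structure condition. The partial regularity theorem of \cite{FFR} likewise gives derivatives along the noise. For the linear equation associated with the stochastic heat equation and $B=(-A)^{1/2}$, where $\gamma=1$, Priola \cite{Pr} proves Schauder estimates, and Dolera and Priola \cite{DP} disprove the gradient estimate in the supremum norm. Their example shows that merely continuous costs are too rough at $\gamma=1$. It leaves open when the nonlinearity creates singularities from regular data.

We show that, for Lipschitz costs, the dividing line is the integral test
\begin{equation}\label{eq:test}
\int_0^1\exp\big(-c\,t^2\kappa(t)^2\big)\frac{\dd t}t=\infty\qquad\text{for every }c>0.
\end{equation}
On the one hand, if the controls and costs are bounded and $\ell_0$ is liftable and Lipschitz, then \eqref{eq:test} gives existence and uniqueness in the class used in \cite{BF}, for every $\lambda>0$ (Theorem \ref{thm:pos}). On the other hand, let any nonincreasing function violating \eqref{eq:test} be given, for instance $\eps t^{-1}\sqrt{\log\log(3/t)}$. We construct two systems whose rates lie below it and whose state costs are bounded together with all their derivatives (Theorem \ref{thm:neg}). In the first, the value function has a corner in the control direction for every $\lambda$. In the second, the Hamiltonian is smooth, and a solution in the class of \cite{BF} exists for large $\lambda$ but not for $\lambda\le1$. Thus the step from large to arbitrary discounts can fail as soon as \eqref{eq:test} does.

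The test has a simple meaning. During a time $t$, the control moves the state by $O(t)$. The noise moves it along the control directions by a Gaussian amount with standard deviation at least $1/\kappa(t)$. The integrand in \eqref{eq:test} is roughly the probability that the noise wins at scale $t$, and divergence says that it wins at infinitely many scales. This is the mechanism of the Kolmogorov--Petrovsky test \cite{Pe} behind the law of the iterated logarithm.

Our existence proof turns this into an approximate Bismut--Elworthy--Li formula (cf.\ \cite{EL}) for the value function. The formula only uses the rare events on which the noise wins, and on these events the unknown optimal control can be neglected. We borrow the reflection of the noise from coupling theory \cite{LR}, and the combination of Nisio operators with the resolvent identity from \cite[Section 4.6.2]{FGS} and \cite{BF}. For nonlocal diffusions in finite dimensions, regularity at and slightly beyond critical scaling was obtained by other methods in \cite{Si,DKSV}.

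The test is optimal among conditions on the size of $\kappa$; we do not claim that every system violating it is ill-posed. Moreover, Theorem \ref{thm:pos} does not extend to all uniformly continuous costs, see Section \ref{sec:flux}.

Section \ref{sec:setup} fixes the setting. Section \ref{sec:rate} relates $\kappa$ to rare events and builds systems with a prescribed bound on the rate. Section \ref{sec:main} states and proves the two theorems, and Section \ref{sec:app} treats two controlled heat equations with non-integrable rates.

\section{Preliminaries and Setup}\label{sec:setup}

We use the framework of \cite{BF}. Let $H$, $K$, $\Xi$ be real separable Hilbert spaces, and let $H$ embed continuously and densely into a separable Banach space $\Hbar$. We write $\UC$ for bounded, uniformly continuous functions and $C_b^\infty$ for functions that are bounded together with all their Fr\'echet derivatives.

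\subsection{The Control Problem}
Let $A$ generate a strongly continuous semigroup $S_t$ on $H$ that extends to one on $\Hbar$. Let $B\in\mathcal L(K,\Hbar)$ and $G\in\mathcal L(\Xi,H)$, and assume that $Q_t=\int_0^tS_rGG^*S_r^*\dd r$ is trace class for all $t$. For a cylindrical Wiener process $W$ on $\Xi$, set
\[
Z^x_t=S_tx+\int_0^tS_{t-r}G\dd W_r,\qquad P_t\phi(x)=\bE\phi(Z^x_t),\qquad T_\lambda\phi=\int_0^\infty e^{-\lambda t}P_t\phi\dd t.
\]
Controls are progressively measurable with values in a nonempty closed set $U\subseteq\{|u|\le L\}\subseteq K$, where $L\ge1$. The costs $\ell_0\colon\Hbar\to\bR$ and $\ell_1\colon U\to\bR$ are bounded and Borel. The state, value function and Hamiltonian are
\begin{gather*}
X_t=Z_t^x+\int_0^tS_{t-r}Bu_r\dd r,\qquad V(x)=\inf_u\bE\int_0^\infty e^{-\lambda t}\big[\ell_0(X_t)+\ell_1(u_t)\big]\dd t,\\
\Hmin(p)=\inf_{u\in U}\big\{\langle p,u\rangle+\ell_1(u)\big\}.
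\end{gather*}
Put $\Delta_\eps f(x;k)=(f(x+\eps Bk)-f(x))/\eps$. The gradient $\nabla^Bf(x)\in K$ exists if $\Delta_\eps f(x;k)\to\langle\nabla^Bf(x),k\rangle$ as $\eps\to0$, uniformly in $|k|\le1$.

\begin{definition}
A \emph{mild solution} of \eqref{eq:hjb} is a function $v$ on $\Hbar$ such that $v$ and $\nabla^Bv$ are bounded and continuous and $v=T_\lambda[\ell_0+\Hmin(\nabla^Bv)]$.
\end{definition}

\subsection{The Lifting}
Let $\cP\in\mathcal L(H)$ be such that $\cP S_t$ extends to $\mathcal L(\Hbar,H)$ for $t>0$. We assume that the lifting $\Upsilon x=(\cP S_tx)_{t>0}$ is bounded from $\Hbar$ to $L^2((0,\infty),e^{-\rho t}\mathrm dt;H)$ for some $\rho>0$. A function is \emph{liftable} if it is a bounded Borel function of $\Upsilon x$. The space $\LUC$ consists of the liftable functions in $\UC(\Hbar)$, and $\LUC^{1,B}$ of those that also have a bounded, uniformly continuous $B$-gradient.

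The kernel of $\Upsilon$ is closed and invariant under $S_t$, so the dynamics pass to the separable Banach space
\[
E=\Hbar/\ker\Upsilon.
\]
On $E$ the lifting is a continuous injection, and its inverse is Borel by the Lusin--Souslin theorem. Hence $\LUC=\UC(E)$, and liftable Lipschitz functions are Lipschitz on $E$. From now on states are regarded as elements of $E$.

\begin{hypothesis}\label{hyp}
For $t\in(0,1]$, the range of $\Upsilon S_tB$ is contained in that of $(\Upsilon Q_t\Upsilon^*)^{1/2}$.
\end{hypothesis}

With inverses understood as pseudo-inverses, the \emph{smoothing rate} is then
\[
\kappa(t)=\|\Lambda(t)\|,\qquad\Lambda(t)=(\Upsilon Q_t\Upsilon^*)^{-1/2}\Upsilon S_tB.
\]
The smoothing hypothesis of \cite{BF} consists of this range condition and the bound $\kappa(t)\le\kappa_0(t^{-\gamma}\vee1)$ with $\gamma<1$.

\section{The Smoothing Rate and its Properties}\label{sec:rate}

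\subsection{Steering by the Noise}
For $h\in\bL=L^2(0,\infty;\Xi)$, put $W(h)=\int_0^\infty\langle h,\mathrm dW\rangle$ and $\cR_th=\int_0^tS_{t-r}Gh(r)\dd r\in E$.

\begin{lemma}\label{lem:steer}
Hypothesis \ref{hyp} holds if and only if $\cR_th=S_tBk$ has a solution $h\in\bL$ for all $t\in(0,1]$ and $k\in K$. In that case the solution $h_tk$ of least norm is linear in $k$, is supported in $[0,t]$, and has norm $|\Lambda(t)k|$. Moreover,
\begin{equation}\label{eq:orth}
\langle h_{t'}k,h_tk\rangle=|h_tk|^2\qquad\text{for }t'\le t.
\end{equation}
In particular, $|h_tk|$ and $\kappa(t)$ are nonincreasing in $t$.
\end{lemma}

\begin{proof}
For a bounded operator $R$ between Hilbert spaces, $R$ and $(RR^*)^{1/2}$ have the same range, and $|R^{-1}z|=|(RR^*)^{-1/2}z|$ on it \cite[Appendix B]{DPZ}. We apply this to $R=\Upsilon\cR_t$, for which $RR^*=\Upsilon Q_t\Upsilon^*$. If $t'\le t$, then $\cR_th_{t'}k=S_tBk$. Thus $h_{t'}k-h_tk$ lies in $\ker\cR_t$, which is orthogonal to $h_tk$.
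\end{proof}

\subsection{Rare Events}\label{sec:rare}
Assume Hypothesis \ref{hyp} and \eqref{eq:test}. We replace $\Xi$ by $\Xi\oplus\bR$ and extend $G$ by zero. This changes neither $P_t$ nor $\kappa$, and $h_tk$ has no component in the new, idle direction.

Fix $s\in(0,1]$, $M\ge4$ and $|k|\le1$. For the indices $j$ with $t_j\coloneqq2^{-j}\le s$, set
\[
h=h_sk,\qquad h^j=\one_{[0,t_j]}h,\qquad n_j=\max\{\kappa(t_j),1/t_j\}.
\]
By \eqref{eq:orth}, $|h_{t_j}k-h^j|^2=|h_{t_j}k|^2-2|h|^2+|h^j|^2\le n_j^2$. We add to $h_{t_j}k-h^j$ a function in the idle direction, supported in $[t_{j+1},t_j]$, to obtain $g_j\in\bL$ with
\begin{equation}\label{eq:gj}
|g_j|=n_j,\qquad\cR_{t_j}g_j=S_{t_j}Bk-\cR_{t_j}h,\qquad0\le\langle g_j,h^j\rangle=|h|^2-|h^j|^2\le\kappa(s)^2.
\end{equation}
Define
\[
\sigma_j=-2W(g_j)/n_j^2,\qquad A_j^\pm=\{Mt_j\le\pm\sigma_j\le2Mt_j\},\qquad q_j=\bP(A_j^\pm).
\]
The probabilities $q_j$ do not depend on $k$. For a finite set $J$ of indices, put
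\[
\Sigma=\sum_{j\in J}q_j,\qquad\Psi^\pm=\frac1\Sigma\sum_{j\in J}\one_{A_j^\pm}.
\]
The next lemma says that these events, although rare, together sample the whole probability space almost evenly.

\begin{lemma}\label{lem:rare}
We have $\sum_jq_j=\infty$ and $\bE(\Psi^\pm-1)^2\le9/\Sigma$.
\end{lemma}

\begin{proof}
Let $\varphi$ be the standard normal density and $a_j=Mt_jn_j/2\ge2$. Then
\[
q_j=\int_{a_j}^{2a_j}\varphi\ge\tfrac12e^{-2a_j^2}\ge\tfrac12\exp\Big(-\tfrac{M^2}2\big(1+t_j^2\kappa(t_j)^2\big)\Big).
\]
Since $t\kappa(t)\ge t_j\kappa(t_j)/2$ on $[t_{j+1},t_j]$, the series diverges by \eqref{eq:test}.

For $i<j$, \eqref{eq:orth} gives
\[
\langle g_i,g_j\rangle=\big(|h_{t_i}k|^2-|h|^2+|h^j|^2\big)-\langle h_{t_i}k,h^j\rangle.
\]
As $|h^j|\le|h|\le|h_{t_i}k|\le n_i$, the correlation of $\sigma_i$ and $\sigma_j$ has modulus at most $2n_i/n_j=2^{1+i-j}a_i/a_j$. Gebelein's inequality \cite{Ge} states that $|\operatorname{Cov}(f(\xi),f'(\xi'))|\le|\operatorname{Corr}(\xi,\xi')|\,\|f(\xi)\|_2\|f'(\xi')\|_2$ for jointly Gaussian $\xi,\xi'$. Therefore
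\[
\operatorname{Cov}\big(\one_{A_i^\pm},\one_{A_j^\pm}\big)\le2^{1+i-j}\frac{a_i}{a_j}\sqrt{q_iq_j}\le2^{1+i-j}(q_i+q_j).
\]
The last step is clear if $a_i\le a_j$. Otherwise it follows from $a_i^2q_i\le a_j^2q_j$, which holds because $a\mapsto\int_1^2a^3\varphi(ar)\dd r$ decreases on $[2,\infty)$. Summing, the variance of $\Sigma\Psi^\pm$ is at most $\Sigma+8\Sigma$.
\end{proof}

\subsection{Systems with a Prescribed Bound on the Rate}\label{sec:sys}
Now let $\bar\kappa\colon(0,1]\to(0,\infty)$ be nonincreasing and violate \eqref{eq:test}. For $j\ge1$, set
\[
I_j=[2^{-j},2^{1-j}],\qquad b_j=\frac{9\cdot2^j}{\bar\kappa(2^{1-j})},\qquad\beta_j=\sup_{i\ge1}b_i2^{-|i-j|/4},\qquad\varrho_j=2^{-j/2}\beta_j.
\]
On $I_{j-1}$ we have $t\bar\kappa(t)\le36/b_j$. Hence $\sum_je^{-c/b_j^2}<\infty$ for some $c$, so $b_j\to0$ and the supremum defining $\beta_j$ is attained. At a maximizing index $i$,
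\[
\beta_j^{-2}\ge b_i^{-2}+(2^{|i-j|/2}-1)(\max_lb_l)^{-2}.
\]
It follows that $\sum_je^{-c/\beta_j^2}<\infty$ as well, and by dominated convergence
\begin{equation}\label{eq:sum}
\lim_{c\to\infty}\sum_je^{-c/\beta_j^2}=0.
\end{equation}
Also $\beta_i\le2^{|i-j|/4}\beta_j$ for all $i,j$, and so $\varrho_j^2/3\le\varrho_{j+1}^2\le\varrho_j^2$.

Regard $\ell^2=\ell^2(\mathbb N;\mathbb C)$ as a real Hilbert space. Take $H=\Hbar=\bR\times\ell^2\times\ell^2$ with points $x=(y,z,\zeta)$, and $K=\bR$, $\Xi=\ell^2$, $\cP=I$. The real and imaginary parts of the components $W_j$ are independent standard Brownian motions. For $\vartheta\in\{0,1\}$, put $\omega_j=2^{-j/4}$ and $\mu_j=\mathrm i2^j+\vartheta\omega_j^2/2$, and consider
\begin{equation}\label{eq:sys}
\begin{aligned}
\mathrm dy&=u\dd t-\sum_j\varrho_j\re\mathrm d\widehat W_j,&\qquad\mathrm d\widehat W_j&\coloneqq\mathrm dW_j+\vartheta\omega_jz_j\dd t,\\
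\mathrm dz_j&=\mu_jz_j\dd t+\omega_j\dd W_j,&\mathrm d\zeta_j&=\mu_j\zeta_j\dd t.
\end{aligned}
\end{equation}
Here $Bu=(u,0,0)$, $S_tB=B$, and $G$ is Hilbert--Schmidt. The generator $A$ is skew-adjoint if $\vartheta=0$, and is a bounded perturbation of that operator if $\vartheta=1$. The noiseless component $\zeta$ serves as a clock. We set $\zeta^0=(\varrho_j/\omega_j)_j\in\ell^2$.

\begin{lemma}\label{lem:sys}
For both values of $\vartheta$, the following hold.
\begin{enumerate}[(i)]
\item Hypothesis \ref{hyp} is satisfied and $\kappa\le\bar\kappa$ on $(0,1]$.
\item Starting from $(y,0,\zeta^0)$, the process $Y_t=y_t+\langle\zeta_t,z_t\rangle$ satisfies $Y_0=y$ and
\begin{equation}\label{eq:Y}
\mathrm dY_t=u_t\dd t+\sqrt{2\nu(t)}\dd\mathsf B_t,\qquad2\nu(t)=\sum_j\varrho_j^2|e^{\mu_jt}-1|^2.
\end{equation}
Here $\mathsf B$ is a real Brownian motion under any equivalent measure that makes $\widehat W$ a cylindrical Wiener process.
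\item There is an absolute constant $c_1$ such that $\varrho_j^2/4<\nu<c_1\varrho_j^2$ on $I_j$ for all $j$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We steer $0$ to $(1,0,0)$ in time $2^{-j}$ using only the $j$-th noise component. Let
\[
z_j(r)=-\mathrm i\,\frac{\pi\omega_j}{2\varrho_j}\sin(\pi2^jr),\qquad h=\frac{z_j'-\mu_jz_j}{\omega_j}.
\]
Then $z_j$ vanishes at both ends. Moreover $y'=-\varrho_j\re h=\frac\pi22^j\sin(\pi2^jr)$, which has integral $1$. Since $|h(r)|\le9\cdot2^j/\varrho_j$, the $L^2$ norm of $h$ is at most $9\cdot2^j/\beta_j\le\bar\kappa(2^{1-j})$. Lemma \ref{lem:steer} and monotonicity give $\kappa\le\bar\kappa$ on $I_j$.

(ii) As $2\re\mu_j=\vartheta\omega_j^2$, we have $\mathrm d\re(\bar\zeta_jz_j)=\re(\omega_j\bar\zeta_j\dd\widehat W_j)$. Thus
\[
\mathrm dY=u\dd t+\sum_j\varrho_j\re\big((e^{\bar\mu_jt}-1)\dd\widehat W_j\big).
\]
The function $\nu$ is continuous and positive almost everywhere, so L\'evy's characterization applies.

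(iii) On $I_j$ we have $|e^{\mu_jt}-1|\ge\sin(2^jt)\ge\sin1$, which gives the lower bound. For the upper bound, combine $|e^{\mu_it}-1|\le C\min\{1,2^{i-j}\}$ with $\varrho_i^2\le2^{j-i+|i-j|/2}\varrho_j^2$ and sum over $i$.
\end{proof}

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:pos}
In the setting of Section \ref{sec:setup}, assume Hypothesis \ref{hyp} and \eqref{eq:test}. Then, for every $\lambda>0$ and every Lipschitz $\ell_0\in\LUC$, equation \eqref{eq:hjb} has exactly one mild solution in $\LUC^{1,B}$.
\end{theorem}

\begin{theorem}\label{thm:neg}
Let $\bar\kappa\colon(0,1]\to(0,\infty)$ be nonincreasing, with $\int_0^1\exp(-ct^2\bar\kappa(t)^2)\dd t/t<\infty$ for some $c>0$. There are two control problems, each with $\Hbar=H$, $\cP=I$, $K=\bR$, $U=[-L,L]$, Hilbert--Schmidt $G$ and $\ell_0\in C_b^\infty(H)$, that satisfy Hypothesis \ref{hyp} with $\kappa\le\bar\kappa$ and have the following properties.
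\begin{enumerate}[(a)]
\item In the first, $\Hmin(p)=-L|p|$. There is $x_0\in H$ such that, for every $\lambda>0$ and some $c_\lambda>0$,
\[
V(x_0+By)\le V(x_0)-c_\lambda|y|\qquad\text{for }|y|\le1.
\]
Equation \eqref{eq:hjb} has no mild solution for any $\lambda>0$.
\item In the second, $S_t$ is a unitary group and $\Hmin$ is $C^\infty$. Equation \eqref{eq:hjb} has a mild solution in $C_b^\infty(H)$ for all large $\lambda$, but none in $\LUC^{1,B}$ for $0<\lambda\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:lil}
If $\kappa(t)=o(t^{-1}\sqrt{\log\log(1/t)})$, the exponential in \eqref{eq:test} exceeds $1/\log(1/t)$ near $0$, so Theorem \ref{thm:pos} applies. For any $\eps>0$, Theorem \ref{thm:neg} applies to $\bar\kappa(t)=\eps t^{-1}\sqrt{\log\log(3/t)}$, with $c=2/\eps^2$.
\end{remark}

\subsection{Auxiliary Results}
Up to and including Proposition \ref{prop:flat}, we work under the assumptions of Theorem \ref{thm:pos}. We first approximate the problem by one in which the control acts through small impulses. For $\tau>0$ and $f\in\UC(E)$, set
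\[
N_\tau f(x)=\inf_{u\in U}\{\tau\ell_1(u)+f(x+\tau Bu)\},\qquad\cH_\tau f=\frac{N_\tau f-f}\tau=\inf_{u\in U}\{\ell_1(u)+\Delta_\tau f(\cdot\,;u)\}.
\]
Consider any filtered probability space carrying $W$ and an independent Poisson process of rate $1/\tau$, both relative to the filtration. Let $r_1<r_2<\cdots$ be the jump times. For a predictable $U$-valued process $u$ and a predictable version of $Z^x$, define
\[
X_t=Z^x_t+\tau\sum_{r_n<t}S_{t-r_n}Bu_{r_n},\qquad F=\int_0^\infty e^{-\lambda t}\big[\ell_0(X_t)+\ell_1(u_t)\big]\dd t.
\]
Then $|F|\le C_0\coloneqq(\|\ell_0\|_\infty+\|\ell_1\|_\infty)/\lambda$.

\begin{lemma}\label{lem:scheme}
There is a unique $v_\tau\in\UC(E)$ with $v_\tau=T_\lambda[\ell_0+\cH_\tau v_\tau]$. Moreover:
\begin{enumerate}[(i)]
\item If $f,e\in\UC(E)$ and $f=T_\lambda[\ell_0+\cH_\tau f+e]$, then $\|f-v_\tau\|_\infty\le\|e\|_\infty/\lambda$.
\item We have $v_\tau(x)\le\bE F$ for every control. For each $\delta>0$ there is a countably valued Borel map $\alpha\colon E\to U$ such that, for all $x$, the cost $F^x$ of the feedback $u_t=\alpha(X_t)$ satisfies $\bE F^x\le v_\tau(x)+\delta$.
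\item The functions $v_\tau$ are bounded by $C_0$ and uniformly equicontinuous.
\end{enumerate}
\end{lemma}

\begin{proof}
By the resolvent identity, the equation in (i) is equivalent to
\[
f=T_{\lambda+1/\tau}[\ell_0+\tau^{-1}N_\tau f+e].
\]
The resolvent and $N_\tau$ preserve $\UC(E)$, and $N_\tau$ is nonexpansive. So the right-hand side is a contraction in $f$ with constant $1/(1+\lambda\tau)$. This gives $v_\tau$ and (i). The fixed point equation reads
\[
v_\tau(x)=\bE\Big[\int_0^{r_1}e^{-\lambda t}\ell_0(Z^x_t)\dd t+e^{-\lambda r_1}N_\tau v_\tau(Z^x_{r_1})\Big],
\]
and predictability gives $\bE\int_0^\infty e^{-\lambda t}\ell_1(u_t)\dd t=\tau\bE\sum_ne^{-\lambda r_n}\ell_1(u_{r_n})$. Iterating over the jump times yields $v_\tau(x)\le\bE F$.

Since $E$ is separable and $v_\tau$ is uniformly continuous, some countably valued Borel $\alpha$ attains the infimum in $N_\tau v_\tau$ up to $\lambda\tau\delta$. For this feedback the same iteration loses at most $\lambda\tau\delta\sum_n\bE e^{-\lambda r_n}=\delta$. Finally, using the same control from $x$ and from $x'$,
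\[
|v_\tau(x)-v_\tau(x')|\le\int_0^\infty e^{-\lambda t}\min\big\{2\|\ell_0\|_\infty,\Lip(\ell_0)\|S_t\|\,|x-x'|\big\}\dd t.\qedhere
\]
\end{proof}

For $s\in(0,1]$, let
\[
\Gamma(t)=S_tB-\cR_th_s\in\mathcal L(K,E).
\]
This is the effect of an impulse that the noise is cancelling: $\Gamma(0)=B$, and $\Gamma(t)=0$ for $t\ge s$. With $F^x$ as in Lemma \ref{lem:scheme}, set
\[
\pi_t(x)k=\bE\big[F^x\,W\big((h_sk)(t+\cdot)\big)\big].
\]
This is linear in $k$ and bounded by $C_0\kappa(s)|k|$.

\begin{lemma}\label{lem:super}
Let $\eta>0$. One can choose $s$, independently of $\tau$ and $\delta$, such that for all $x\in E$, $k\in K$ and $t\ge0$,
\begin{align}
v_\tau(x+\Gamma(t)k)-v_\tau(x)&\le\pi_t(x)k+\eta|k|+C_0\kappa(s)^2|k|^2+\delta,\label{eq:super}\\
|v_\tau(x+\Gamma(t)k)-v_\tau(x)|&\le C_1|k|,\qquad C_1\coloneqq C_0\kappa(s)+\eta.\label{eq:lip}
\end{align}
\end{lemma}

\begin{proof}
Let $f=(h_sk)(t+\cdot)$. Under the density $\mathcal E=e^{W(f)-|f|^2/2}$, the process $W-\int_0^\cdot f$ is a Wiener process and the Poisson process keeps its law. Start from $x+\Gamma(t)k$ with this noise, and use the control process that defines $F^x$. At time $r$, the new state differs from the old one by $S_r\Gamma(t)k-\cR_rf=\Gamma(t+r)k$. By Lemma \ref{lem:scheme}(ii),
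\[
v_\tau(x+\Gamma(t)k)\le\bE[\mathcal EF^x]+\Lip(\ell_0)\int_0^s|\Gamma(r)k|\dd r.
\]
Taylor's formula for translates of $\varphi$ in $L^1(\bR)$ gives $\bE|\mathcal E-1-W(f)|\le\frac12|f|^2\|\varphi''\|_1\le|f|^2$. The integral is at most $C(s+s^{3/2}\kappa(s))|k|$. Now $\liminf_{s\to0}s^{3/2}\kappa(s)=0$, since otherwise the integral in \eqref{eq:test} would converge. This proves \eqref{eq:super} for a suitable $s$.

To obtain \eqref{eq:lip}, bound $\pi_t(x)k$ by $C_0\kappa(s)|k|$ and let $\delta\to0$. Then apply the result to $n$ successive steps $\pm k/n$ and let $n\to\infty$.
\end{proof}

The following proposition is the core of the existence proof.

\begin{proposition}\label{prop:flat}
For every $\eta\in(0,1)$ there are $\tau_0,\eps_0>0$ such that
\[
|\Delta_\eps v_\tau(x;k)-\Delta_{\eps'}v_\tau(x;k)|\le10\eta
\]
whenever $\tau\le\tau_0$, $x\in E$, $|k|\le1$ and $0<|\eps|,|\eps'|\le\eps_0$.
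\end{proposition}

\begin{proof}
Choose $s$ by Lemma \ref{lem:super}, and then $M\ge4$ with $4LC_1/M\le\eta$. We use the notation of Section \ref{sec:rare}. Let $t_*\in(0,s]$ be a small number, fixed in Step 3. By Lemma \ref{lem:rare} there is a finite set $J$, independent of $k$, with $t_j\le t_*$ for $j\in J$ and $\|\Psi^\pm-1\|_2\le t_*$. By the law of large numbers there is $\tau_0$ such that, for $\tau\le\tau_0$, the event
\[
\Omega_0=\big\{\tau\,\#\{n:r_n\le t_j\}\le2t_j\text{ for all }j\in J\big\}
\]
has probability at least $1-t_*^8$. Let $\tau\le\tau_0$ and $\delta\le\min_Jt_j^2$, and write $v=v_\tau$. Constants in $O(\cdot)$ depend only on the data, $s$ and $M$.

Put $Z_j=Z^x_{t_j}$, $\Gamma_j=\Gamma(t_j)k$, $\chi_j=W(h^j)$ and $\chi=1+\max_J|\chi_j|$. By Doob's inequality, each moment of $\chi$ is $O(1)$. Our approximate gradients are
\begin{equation}\label{eq:D}
d^\pm(x)=\bE D^\pm,\qquad D^\pm=\frac1\Sigma\sum_{j\in J}\one_{A_j^\pm}\Big[\frac{v(Z_j+\sigma_j\Gamma_j)-v(Z_j)}{\sigma_j}+v(Z_j)\chi_j\Big].
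\end{equation}
They involve only the uncontrolled process. By \eqref{eq:lip}, $D^\pm=O(\Psi^\pm\chi)$. Since $|\sigma_j|\ge Mt_j$ on $A_j^\pm$, Lemma \ref{lem:scheme}(iii) shows that, for fixed $J$, the functions $d^\pm$ have a modulus of continuity independent of $\tau$ and $k$.

\smallskip\noindent\textbf{Step 1: reflection.}
Reflect the noise in the hyperplane orthogonal to $g_j$, i.e., replace $W(f)$ by $W(f)+\sigma_j\langle g_j,f\rangle$ for all $f\in\bL$. This preserves its law. By \eqref{eq:gj}, it acts by
\[
\sigma_j\mapsto-\sigma_j,\qquad Z_j\mapsto Z_j+\sigma_j\Gamma_j,\qquad\chi_j\mapsto\chi_j+\sigma_j\langle g_j,h^j\rangle.
\]
So it exchanges $A_j^+$ and $A_j^-$ and leaves the $j$-th difference quotient in \eqref{eq:D} unchanged. It changes $v(Z_j)\chi_j$ by at most $|\sigma_j|(C_1|\chi_j|+C_0\kappa(s)^2)$. Summing over $j$ gives
\begin{equation}\label{eq:refl}
d^+(x)-d^-(x)=O(t_*).
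\end{equation}

\smallskip\noindent\textbf{Step 2: cancelling the impulses.}
Let $X$ and $u$ be the state and the control that define $F^x$. Set
\[
\theta(r)=\tau\sum_{n\le2t_*/\tau}\one_{\{r>r_n\}}(h_su_{r_n})(r-r_n),\qquad\widetilde W=W+\int_0^\cdot\theta.
\]
The process $\theta$ is predictable, and $|\theta|_{\bL}\le2L\kappa(s)t_*$. By Girsanov's theorem, $\widetilde W$ is a Wiener process under an equivalent measure $\bQ$, and the Poisson process keeps its law. The Burkholder--Davis--Gundy inequality gives $\|\mathrm d\bP/\mathrm d\bQ-1\|_{L^4(\bQ)}=O(t_*)$.

A tilde will indicate a quantity built from $\widetilde W$ in place of $W$, while $\bE$ still refers to $\bP$. By H\"older's inequality, for every random variable $\xi\in L^4(\bQ)$,
\begin{equation}\label{eq:holder}
\begin{gathered}
\bE[(\widetilde\Psi^\pm-1)\xi]=O(t_*)\|\xi\|_{L^4(\bQ)},\qquad\bE[\widetilde\Psi^\pm|\xi|]=O(1)\|\xi\|_{L^4(\bQ)},\\
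\bE\widetilde D^\pm=d^\pm(x)+O(t_*).
\end{gathered}
\end{equation}
On $\Omega_0$, every impulse before time $t_j$ appears in $\theta$. Hence
\[
X_{t_j}=\widetilde Z_j+\tau\sum_{r_n<t_j}\Gamma(t_j-r_n)u_{r_n}\qquad\text{on }\Omega_0.
\]
Applying \eqref{eq:lip} once for each impulse, we find
\begin{equation}\label{eq:close}
|v(X_{t_j}+z)-v(\widetilde Z_j+z)|\le2LC_1t_j\qquad\text{on }\Omega_0,\text{ for all }z\in E.
\end{equation}

\smallskip\noindent\textbf{Step 3: identifying the slope.}
Let $p=\pi_0(x)k=\bE[F^xW(h)]$. The events $\widetilde A_j^\pm$ belong to $\mathcal F_{t_j}$, so \eqref{eq:holder} gives
\begin{equation}\label{eq:p}
p=\frac1\Sigma\sum_{j\in J}\bE\big[\one_{\widetilde A_j^\pm}\Pi_j\big]+O(t_*),\qquad\Pi_j=\bE[F^xW(h)\mid\mathcal F_{t_j}].
\end{equation}
The control is a stationary feedback. Splitting $F^x$ and $W(h)$ at time $t_j$, the Markov property yields
\[
\Pi_j=e^{-\lambda t_j}\pi_{t_j}(X_{t_j})k+\chi_j\bE[F^x\mid\mathcal F_{t_j}].
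\]
Here $\bE[F^x\mid\mathcal F_{t_j}]=v(X_{t_j})+O(t_*)$ by Lemma \ref{lem:scheme}(ii), and $\chi_j=\widetilde\chi_j+O(t_*)$. Therefore
\[
\Pi_j=\pi_{t_j}(X_{t_j})k+v(X_{t_j})\widetilde\chi_j+O(t_*\widetilde\chi).
\]
On $\widetilde A_j^\pm$, apply \eqref{eq:super} at $X_{t_j}$ with $t=t_j$ and with $\widetilde\sigma_jk$ in place of $k$. Dividing by $|\widetilde\sigma_j|\in[Mt_j,2Mt_j]$, we get
\[
\pm\Big[\frac{v(X_{t_j}+\widetilde\sigma_j\Gamma_j)-v(X_{t_j})}{\widetilde\sigma_j}-\pi_{t_j}(X_{t_j})k\Big]\le\eta+O(t_*).
\]
We now replace $X_{t_j}$ by $\widetilde Z_j$ in the arguments of $v$. On $\Omega_0$, by \eqref{eq:close}, the quotient changes by at most $4LC_1/M\le\eta$, and $v(X_{t_j})\widetilde\chi_j$ changes by $O(t_*\widetilde\chi)$. Off $\Omega_0$ both changes are $O(\widetilde\chi)$, and $\|\widetilde\chi\one_{\Omega_0^c}\|_{L^4(\bQ)}=O(t_*)$. Summing over $j$ and using \eqref{eq:holder} and \eqref{eq:p}, we obtain
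\[
\pm\big(d^\pm(x)-p\big)\le2\eta+O(t_*).
\]
In view of \eqref{eq:refl}, we can fix $t_*$ so small that $|p-d^+(x)|\le3\eta$ for all $x$, $k$, $\tau$ and $\delta$ as above.

\smallskip\noindent\textbf{Step 4: conclusion.}
Insert this into \eqref{eq:super} with $t=0$. Since $d^+$ does not depend on $\delta$, we may let $\delta\to0$:
\[
v(x+\eps Bk)-v(x)\le\eps d^+(x)+4\eta|\eps|+C_0\kappa(s)^2\eps^2\qquad\text{for all }\eps\in\bR.
\]
The same inequality at $x+\eps Bk$, with step $-\eps$, gives the matching lower bound with $d^+(x+\eps Bk)$ in place of $d^+(x)$. By the uniform continuity of $d^+$, there is $\eps_0$, independent of $\tau$, $x$ and $k$, such that $|\Delta_\eps v(x;k)-d^+(x)|\le5\eta$ for $0<|\eps|\le\eps_0$.
\end{proof}

The remaining two lemmas concern the systems \eqref{eq:sys}, with $U=[-L,L]$.

\begin{lemma}\label{lem:ver}
Let $\ell_0$ and $\ell_1$ be bounded and continuous. For the systems \eqref{eq:sys}, any mild solution $v$ equals $V$.
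\end{lemma}

\begin{proof}
Since $S_tB=B$, the controlled state is $X_t=Z^x_t+B\int_0^tu$. The process $Z^x$ has continuous paths, because $S_t$ is a group and $G$ is Hilbert--Schmidt. Put $f=\ell_0+\Hmin(\nabla^Bv)$. As $v=T_\lambda f$, the process
\[
e^{-\lambda t}v(Z^x_t+Ba)+\int_0^te^{-\lambda r}f(Z^x_r+Ba)\dd r
\]
is a martingale for every $a\in\bR$. Use this conditionally on each interval $[i/n,(i+1)/n]$ with $a=\int_0^{i/n}u$, and apply the fundamental theorem of calculus in $a$ at the grid points. Letting $n\to\infty$, dominated convergence gives $v(x)=\bE\int_0^\infty e^{-\lambda t}[f(X_t)-u_tp_t]\dd t$, where $p_t=\nabla^Bv(X_t)$. Thus the cost of $u$ equals
\[
v(x)+\bE\int_0^\infty e^{-\lambda t}\big[u_tp_t+\ell_1(u_t)-\Hmin(p_t)\big]\dd t\ \ge\ v(x).
\]
Now let $u$ on $[i/n,(i+1)/n)$ be the least minimizer of $u\mapsto up_{i/n}+\ell_1(u)$. The bracket is then at most $2L|p_t-p_{\lfloor nt\rfloor/n}|$. This tends to $0$ almost surely, since on bounded time intervals $X$ stays in a compact set that does not depend on $n$.
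\end{proof}

Using \eqref{eq:sum}, we fix $L\ge1$ such that
\begin{equation}\label{eq:L}
\sum_i\exp\Big(-\frac{L^2}{8c_1\beta_i^2}\Big)\le\frac14.
\end{equation}
Let $\mathsf H$ be an even, concave $C^\infty$ function with $\mathsf H=0$ on $[-\frac12,\frac12]$ and $\mathsf H'=-L$ on $[1,\infty)$. It is the Hamiltonian of the continuous control cost $\ell_1^\circ(u)=\max_{|p|\le1}(\mathsf H(p)-pu)$ on $[-L,L]$.

\begin{lemma}\label{lem:corner}
Let $\bar\lambda>0$, and let $m$ be smooth and positive on $[0,\infty)$. There is $c_0>0$ such that, for all $T\ge2$, $\lambda\in(0,\bar\lambda]$ and $\Theta\ge1/c_0$, the value function
\[
w(y)=\inf_u\bE\int_0^Te^{-\lambda t}\big[\Theta m(t)e^{-Y_t^2}+\ell_1^\circ(u_t)\big]\dd t
\]
of \eqref{eq:Y}, with $\mathsf B$ a Brownian motion, satisfies $w(y)\le w(0)-c_0\Theta|y|$ for $|y|\le1$.
\end{lemma}

\begin{proof}
\textbf{Step 1: regularization.}
Choose smooth positive functions $\nu_n$ on $[0,T]$ with $|\nu_n-\nu|\le1/n$ that satisfy the bounds of Lemma \ref{lem:sys}(iii) on $I_1,\dots,I_n$. The uniformly parabolic problem
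\[
\partial_tw_n+\nu_n\partial_{yy}w_n+\mathsf H(\partial_yw_n)-\lambda w_n+\Theta me^{-y^2}=0,\qquad w_n(T,\cdot)=0,
\]
has a unique smooth solution with bounded derivatives. It is even in $y$ and is the value function for $\nu_n$, by the classical verification theorem \cite[Chapter IV]{FS}. Comparing the costs of the same control, we see that $w_n(2^{-n},y)\to w(y)$.

Put $\mathsf b(q)=\mathsf H'(-q)$. Then $|\mathsf b|\le L$, $\mathsf b\ge0$ on $[0,\infty)$, and $\mathsf b=L$ on $[1,\infty)$. The function $q=-\partial_yw_n$ solves
\begin{equation}\label{eq:q}
q_t+\nu_nq_{yy}+\mathsf b(q)q_y-\lambda q=-2\Theta mye^{-y^2},\qquad q(t,0)=0,\quad q(T,\cdot)=0.
\end{equation}
By the maximum principle, $q\ge0$ for $y\ge0$.

Regard \eqref{eq:q} as a linear equation with drift in $[0,L]$. On $[0,2]\times[0,\pi]$, its left-hand side applied to $(2-t)\sin y$ is at least $-Cy$, because $\sin y\le y$ and $\cos y\ge-y$. So a small multiple of $\Theta(2-t)\sin y$ is a subsolution, and
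\begin{equation}\label{eq:hopf}
q(t,y)\ge\eps\Theta y\qquad\text{on }[0,1]^2.
\end{equation}
Here and below, constants do not depend on $n$, $T$, $\lambda$ or $\Theta$.

\smallskip\noindent\textbf{Step 2: a barrier across all scales.}
Let $\alpha_i=L/(2c_1\varrho_i^2)$. On $I_j\times[0,1]$, for $j\le n$, define
\[
\psi=\sum_{i=1}^j\psi_i,\qquad\psi_i(t,y)=\exp\Big(-\alpha_i\big(y+\tfrac L2(2^{-i}-t)^+\big)\Big).
\]
There $\nu_n\alpha_i\le L/2$ for $i\le j$, and therefore
\begin{equation}\label{eq:psi1}
\psi_t+\nu_n\psi_{yy}\le L\sum_{i\le j}\alpha_i\psi_i=L|\psi_y|.
\end{equation}
For $i\le j-2$ we have $2^{-i}-t\ge2^{-i-1}$. By \eqref{eq:L}, these terms contribute at most $1/4$ to $\psi$. Since $\alpha_{j-1}\ge\alpha_j/3$, it follows that
\begin{equation}\label{eq:psi2}
\nu_n|\psi_y|\ge\frac{\varrho_j^2}4\cdot\frac{\alpha_j}6=\frac L{48c_1}\qquad\text{wherever }\psi\ge\tfrac34.
\end{equation}
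With $c_2=96c_1$ and a small $\eps'>0$, set
\[
\underline q=\eps'\Theta e^{\lambda t}\big(e^{c_2(1-\psi)}-1\big),\qquad c_0=\eps'(e^{c_2/4}-1).
\]
By \eqref{eq:psi1},
\[
\underline q_t+\nu_n\underline q_{yy}+\mathsf b(\underline q)\underline q_y-\lambda\underline q\ \ge\ \eps'\Theta c_2e^{\lambda t+c_2(1-\psi)}|\psi_y|\,\big[c_2\nu_n|\psi_y|+\mathsf b(\underline q)-L\big].
\]
Where $\psi\ge3/4$, the bracket is nonnegative by \eqref{eq:psi2}. Where $\psi\le3/4$, we have $\underline q\ge c_0\Theta\ge1$, so $\mathsf b(\underline q)=L$ and the bracket is again nonnegative. Thus $\underline q$ is a subsolution of \eqref{eq:q}.

\smallskip\noindent\textbf{Step 3: comparison.}
At $y=0$ we have $\psi\ge\psi_j=1$, so $\underline q\le0$. At $t=1$ we have $1-\psi\le\alpha_1y$. By \eqref{eq:hopf}, we can therefore fix $\eps'$ so that $\underline q\le q$ at $t=1$ and at $y=1$. On passing from $I_j$ to $I_{j+1}$, the function $\psi$ gains a positive term, so $\underline q$ drops. As $\mathsf b$ is Lipschitz, the comparison principle applied successively on $I_1,\dots,I_n$ gives $q\ge\underline q$.

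At $t=2^{-n}$ we have $\psi\le\frac14+2e^{-\alpha_{n-1}y}$. Hence $q(2^{-n},y)\ge c_0\Theta$ for $(\log4)/\alpha_{n-1}\le y\le1$. Since $\alpha_n\to\infty$, the claim follows by integrating in $y$ and letting $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:pos}}
By scaling, Proposition \ref{prop:flat} extends to $|k|\le L$. Hence $\|\cH_\tau v_\tau-\cH_{\tau'}v_\tau\|_\infty\to0$ as $\tau,\tau'\to0$. Lemma \ref{lem:scheme}(i) gives
\[
\lambda\|v_\tau-v_{\tau'}\|_\infty\le\|\cH_\tau v_\tau-\cH_{\tau'}v_\tau\|_\infty,
\]
so $v_\tau$ converges uniformly to some $v\in\UC(E)$.

Letting $\tau\to0$ in Proposition \ref{prop:flat}, we see that $\Delta_\eps v(x;k)$ converges as $\eps\to0$, uniformly in $x$ and in bounded $k$. The limit is bounded and uniformly continuous in $x$, uniformly in $|k|\le1$. It is homogeneous in $k$. It is also additive, because
\[
\Delta_\eps v(x;k+k')=\Delta_\eps v(x;k)+\Delta_\eps v(x+\eps Bk;k').
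\]
Thus $v\in\LUC^{1,B}$. Comparing $\Delta_\tau v_\tau$ with $\Delta_\eps v_\tau$ for a small fixed $\eps$, we find that $\Delta_\tau v_\tau(x;u)\to\langle\nabla^Bv(x),u\rangle$ uniformly on $E\times U$. So $\cH_\tau v_\tau\to\Hmin(\nabla^Bv)$ uniformly, and $v$ is a mild solution.

If $f\in\LUC^{1,B}$ is any mild solution, the uniform continuity of $\nabla^Bf$ gives $\|\cH_\tau f-\Hmin(\nabla^Bf)\|_\infty\to0$. By Lemma \ref{lem:scheme}(i), $f=\lim v_\tau=v$.\qed

\subsection{Proof of Theorem \ref{thm:neg}}
We use the systems \eqref{eq:sys}, with $L$ as in \eqref{eq:L}. The bound $\kappa\le\bar\kappa$ is Lemma \ref{lem:sys}(i).

\smallskip\noindent\textbf{Proof of (a).}
Take $\vartheta=1$, $\ell_1=0$, $x_0=(0,0,\zeta^0)$ and
\[
\ell_0(y,z,\zeta)=\exp\Big(-\tfrac12|z|^2-|\zeta|^2-\big(y+\langle\zeta,z\rangle\big)^2\Big).
\]
The Gaussian factors ensure that $\ell_0\in C_b^\infty(H)$. Start from $x_0+By$. By It\^o's formula,
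\[
t\sum_j\omega_j^2-\tfrac12|z_t|^2=-\sum_j\int_0^t\re(\omega_j\bar z_j\dd W_j)-\tfrac12\int_0^t\sum_j\omega_j^2|z_j|^2\dd r.
\]
The exponential of this process is a martingale on $[0,T]$, since it is bounded there, and it does not depend on $u$ or $y$. It is the density of a measure $\widehat\bP$ under which $\widehat W$ is a Wiener process. Consequently,
\[
\bE\int_0^Te^{-\lambda t}\ell_0(X_t)\dd t=\widehat\bE\int_0^Te^{-\lambda t}m(t)e^{-Y_t^2}\dd t,\qquad m(t)=\exp\Big(-t\sum_j\omega_j^2-\sum_je^{\omega_j^2t}|\zeta_j^0|^2\Big).
\]
Apply Lemma \ref{lem:corner}, divide by $\Theta$, and let first $\Theta\to\infty$ and then $T\to\infty$. This gives $V(x_0+By)\le V(x_0)-c_0|y|$ for $|y|\le1$. Hence $\nabla^BV(x_0)$ does not exist, and Lemma \ref{lem:ver} excludes a mild solution.

\smallskip\noindent\textbf{Proof of (b).}
Take $\vartheta=0$ and $\ell_1=\ell_1^\circ$, so that $\Hmin=\mathsf H$. Let $c_0$ be given by Lemma \ref{lem:corner} for $m=1$ and $\bar\lambda=1$. Put $\Theta=1/c_0$ and
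\[
\ell_0=\Theta e^{-f^2},\qquad f(y,z,\zeta)=y+\frac{|\zeta^0|\,\langle\zeta,z\rangle}{\sqrt{1+|z|^2+|\zeta|^2}}.
\]
All derivatives of $f$ of positive order are bounded, so $\ell_0\in C_b^\infty(H)$. Since $S_t$ is unitary, $T_\lambda\ell_0\in C_b^\infty(H)$, and $|\nabla^BT_\lambda\ell_0|\le\Theta/\lambda$. For $\lambda\ge2\Theta$ we thus have $\mathsf H(\nabla^BT_\lambda\ell_0)=0$, and $T_\lambda\ell_0$ is a mild solution.

Now let $\lambda\le1$, and start from $x_R+By$, where $x_R=(0,0,R\zeta^0)$. Let $Y$ be the process of Lemma \ref{lem:sys}(ii), with the same control and noise. The difference $f(X_t)-Y_t$ does not depend on the control, and it tends to $0$ almost surely as $R\to\infty$. So the costs converge, uniformly in the control, to those of Lemma \ref{lem:corner} with $T=\infty$. Letting $T\to\infty$ in that lemma, we obtain
\[
\lim_{R\to\infty}\big[V(x_R+By)+V(x_R-By)-2V(x_R)\big]\le-2|y|\qquad\text{for }|y|\le1.
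\]
If $\nabla^BV$ existed and were uniformly continuous, the bracket would be $o(|y|)$ uniformly in $R$. By Lemma \ref{lem:ver}, there is no mild solution in $\LUC^{1,B}$.\qed

\section{Applications}\label{sec:app}

In both examples $H=L^2(0,\pi)$, $G=I$, and $A$ is the Dirichlet Laplacian, with eigenfunctions $e_n(\xi)=\sqrt{2/\pi}\sin n\xi$ and eigenvalues $-n^2$.

\subsection{Boundary Control with Infinitely Many Observed Modes}
Let the control be the Dirichlet datum at $\xi=0$. Then $K=\bR$, the space $\Hbar$ is the dual of $D((-A)^{3/4+\eps})$ for a small $\eps>0$, and $Bu=\sqrt{2/\pi}\,u\sum_nne_n$. As in \cite[Section 5.2]{BF}, let $\cP$ be the projection onto the span of a nonzero $f\in D(A)$. Put $\mathbb S=\{n:\langle f,e_n\rangle\ne0\}$.

By the uniqueness of Dirichlet series, $\Upsilon x=0$ if and only if the coefficients of $x$ vanish on $\mathbb S$. The least norm problem of Lemma \ref{lem:steer} therefore splits over these modes, and
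\[
t^2\kappa(t)^2=\frac4\pi\sum_{n\in\mathbb S}\frac{(n^2t)^2}{e^{2n^2t}-1}.
\]
If $\mathbb S$ is infinite, the choice $t=n^{-2}$ with $n\in\mathbb S$ shows that $\limsup_{t\to0}t\kappa(t)>0$. So no bound with $\gamma<1$ holds, and the verification of such a bound stated in \cite[Section 5.2]{BF} must exclude these $f$.

Theorem \ref{thm:pos} still applies if $\mathbb S$ is sparse. Let $s_j=\#(\mathbb S\cap[2^j,2^{j+1}))$. For $t\in[4^{-i-1},4^{-i}]$, the formula above gives $t^2\kappa(t)^2\le C\sum_js_j4^{-|i-j|}$. By Remark \ref{rem:lil}, condition \eqref{eq:test} holds whenever $s_j=o(\log j)$, in particular for lacunary $\mathbb S$. In that case \eqref{eq:hjb} is uniquely solvable in $\LUC^{1,B}$ for every $\lambda>0$ and every $\ell_0=\bar\ell(\langle\cdot,f\rangle)$ with $\bar\ell$ bounded and Lipschitz.

\subsection{A Control Operator of Order One}\label{sec:flux}
Let $K=H$ and $B=(-A)^{1/2}$, with $\Hbar=H^{-1}(0,\pi)$ and $\cP=(-A)^{-1/2}$. The lifting is injective, and
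\[
\kappa(t)^2=\sup_n\frac{2n^4}{e^{2n^2t}-1}\le\frac1{t^2}.
\]
Theorem \ref{thm:pos} gives a unique mild solution in $\LUC^{1,B}$ for every $\lambda>0$ and every bounded Lipschitz cost on $\Hbar$. The bound $L$ on the controls may be arbitrarily large.

This example also shows that some regularity of the cost is needed. By \cite[Theorem 2.2]{DP}, $|\nabla^BT_1\phi(0)|$ is unbounded over the $C_b^2$ functions $\phi$ of finitely many modes with $\|\phi\|_\infty\le1$. These functions belong to $\LUC$. By the Banach--Steinhaus theorem, $\nabla^BT_1\ell_0(0)$ therefore fails to exist for some $\ell_0\in\LUC$. Thus Theorem \ref{thm:pos} does not extend to all uniformly continuous costs, even for $U=\{0\}$.

\end{document}
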